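# Deterministic Quadratic Convergence for Smooth, Uniformly Convex Least Squares Problems Takes $n-\Theta(\sqrt n)$ Parallel Evaluations per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonlinear least squares problems in $n\ge2$ variables with $C^4$ residuals and a uniformly convex objective are studied in exact arithmetic. In each iteration, the residual and its Jacobian may be evaluated at $p$ points simultaneously. The finite-difference Newton method converges quadratically with $p=n+1$. A method based on conic interpolation is given that converges R-quadratically with $p<n-\sqrt{2n}+4$. Conversely, if $p\le n-26\sqrt n$, no deterministic method can guarantee an R-order above $1.9$. This holds with unlimited memory, and even for analytic, nearly linear problems with arbitrarily small nonzero residual. Hence the least $p$ that allows guaranteed quadratic convergence is $n-\Theta(\sqrt n)$. It is also proved that no deterministic method with $p=o(n^2)$ can guarantee an order above $2+o(1)$.

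**Key words:** nonlinear least squares problems, conic model, parallel evaluation, quadratic convergence, lower bound

## 0 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12\|r(x)\|^2,\qquad r:\mathbb R^n\to\mathbb R^m,\quad m\ge n\ge2, \tag{1}$$

where the norm is Euclidean. If $J$ is the Jacobian of $r$, the gradient and the Hessian of $f$ are

$$g=J^{\mathrm T}r,\qquad H=J^{\mathrm T}J+\sum_{j=1}^m r_j\nabla^2r_j. \tag{2}$$

An *evaluation* returns $r$ and $J$, and therefore $f$ and $g$, at one point. Second derivatives are not available.

If the residual vanishes at the solution and $J$ has full rank there, the Gauss–Newton method converges quadratically with one evaluation per iteration. Otherwise the sum in (2) has to be estimated. Dennis, Gay and Welsch [1] use a structured secant update for this purpose. The conic models of Davidon [2] interpolate old function values as well as old gradients, and Han and Sheng [3] applied them to (1). Yang and Sun [4] combined such a model with an adaptive trust region and proved superlinear convergence under a Dennis–Moré condition. These results do not say how much the additional information is worth, or how many evaluations are needed to recover the speed of Newton's method.

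We study this question in the parallel setting of Byrd, Schnabel and Shultz [5]. A *$p$-point method* works in rounds. In each round it chooses at most $p$ points, receives the evaluations at all of them, and reports an estimate of the solution. We write $\hat x_k$ for the estimate after $k$ rounds. The points and estimates may be arbitrary deterministic functions of the answers already received. Neither memory nor arithmetic is limited. The method has *R-order at least* $t>1$ on a problem with solution $x^*$ if $\hat x_k\to x^*$ and

$$\liminf_{k\to\infty}\bigl(-\ln\|\hat x_k-x^*\|\bigr)^{1/k}\ge t .$$

Let $\mathcal P_n$ be the class of problems (1) with $r\in C^4$ and $f$ uniformly convex, that is, $H\succeq\mu I$ for some $\mu>0$. Let $p^*(n)$ be the least $p$ for which some $p$-point method has R-order at least two on all of $\mathcal P_n$.

The finite-difference Newton method [6] gives $p^*(n)\le n+1$. The methods of [5] use fewer points by differencing only a part of the Hessian, and their rates are superlinear or quadratic over several steps. For $p=1$, the usual benchmark is the secant order, the positive root of $t^n(t-1)=1$ (see [6, 7]). In the other direction, the maximal order with unlimited memory has been studied for one variable, both sequentially [8] and in parallel [9]. The recent bounds of [10] concern methods without memory. To our knowledge, the bound $n+1$ has been neither improved for general problems nor shown to be nearly necessary. We prove that

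$$n-26\sqrt n<p^*(n)<n-\sqrt{2n}+4. \tag{3}$$

Below this range the best guaranteed order is at most $1.9$. Above it, that order remains $2+o(1)$ as long as $p=o(n^2)$.

Section 1 presents the algorithm, and Section 2 proves its convergence. The lower bounds, which are the main part of the paper, are proved in Section 3. Section 4 concludes.

## 1 Our Algorithm

We take one scalar from the conic model. For a new point $x$ and an old point $y$, put

$$d=x-y,\quad a=g(y)^{\mathrm T}d,\quad b=g(x)^{\mathrm T}d,\quad \ell=f(y)-f(x),\quad D=\ell^2-ab .$$

If $a<0$ and $D\ge0$, define

$$\gamma=\frac{\ell+\sqrt D}{-a},\qquad \kappa(x,y)=(3\gamma-2)b-\gamma^3a. \tag{4}$$

The number $\gamma$ is the usual scaling factor of conic methods, and it satisfies

$$a\gamma^2+2\ell\gamma+b=0. \tag{5}$$

Multiplying equation (22) of [4] by $d^{\mathrm T}$ shows that $\kappa(x,y)$ is the second derivative at $x$, along $d$, of the interpolating conic model. Only (4) and (5) are used below.

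The algorithm obtains all of the Hessian except one $c\times c$ block by finite differences. It recovers that block from the values $\kappa(x,y)$ at the points $y$ of the preceding round.

Let $c$ be the largest integer with $c(c+3)/2\le n$. Then $c\ge1$ and $c>\sqrt{2n}-5/2$. Since $2c+c(c-1)/2\le n$, we can give distinct coordinate vectors the labels

$$e_i^0,\ e_i^1\quad(1\le i\le c),\qquad e_{ij}\quad(1\le i<j\le c).$$

For $\sigma\in\{0,1\}$, let $U^\sigma$ consist of all unlabelled coordinate vectors and the $c(c+1)/2$ *principal* vectors

$$e_i^\sigma\quad(1\le i\le c),\qquad e_i^\sigma+e_j^\sigma+e_{ij}\quad(1\le i<j\le c). \tag{6}$$

The $n-c$ vectors of $U^\sigma$ form a basis of the orthogonal complement of $e_1^{1-\sigma},\dots,e_c^{1-\sigma}$.

Consider iteration $k\ge1$, with iterate $x_k$, gradient $g_k$ and radius $\Delta_k$. Let $\sigma=k\bmod2$, and let $P$ be the orthogonal projector onto the span of $U^\sigma$. Define the matrix $F_k$ by $F_k(I-P)=0$ and

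$$F_ku=\frac{g(x_k+\Delta_ku)-g_k}{\Delta_k},\qquad u\in U^\sigma .$$

The Hessian approximation is

$$B_k=F_k+F_k^{\mathrm T}-\tfrac12(PF_k+F_k^{\mathrm T}P)+A_k. \tag{7}$$

Here $A_k$ is symmetric and $A_kP=0$. Its $c(c+1)/2$ free entries are determined by the square linear system

$$(x_k-y)^{\mathrm T}B_k(x_k-y)=\kappa(x_k,y),\qquad y=x_{k-1}+\Delta_{k-1}u, \tag{8}$$

where $u$ runs over the principal vectors of $U^{1-\sigma}$. Scalar conditions of this kind are known as weak secant conditions [11].

**Algorithm 1.1**

Step 0. Given $x_0$ with $0<\|g(x_0)\|<1$, set $\eta=\|g(x_0)\|^{1/4}$, $\Delta_0=\eta^2$ and $k=0$.

Step 1. In one round, evaluate at $x_k$ and at $x_k+\Delta_ku$ for all $u\in U^{k\bmod 2}$.

Step 2. If $k=0$, set $x_1=x_0$. Otherwise compute $B_k$ from (7) and (8), and set $x_{k+1}=x_k-B_k^{-1}g_k$.

Step 3. Stop with failure if Step 2 is not well defined, if $\|g_k\|>\Delta_k$, or if $\|x_{k+1}-x_k\|>\Delta_k$.

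Step 4. Set $\Delta_{k+1}=\Delta_k^2/\eta$, increase $k$ by one, and go to Step 1.

Thus $\Delta_k=\eta^{1+2^k}$. A round uses $n+1-c<n-\sqrt{2n}+4$ evaluations. Once $f$ and $g$ are known at these points, it takes $O(n^3)$ arithmetic operations.

**Remark 1.2** To allow an arbitrary starting point, run steepest descent with Armijo backtracking, and call Algorithm 1.1 at each of its iterates with $0<\|g\|<1$. If a call fails, resume steepest descent where it was interrupted. Stop if steepest descent reaches a stationary point. We call this the *safeguarded algorithm*.

## 2 Convergence Property

The local analysis needs no global convexity and no restriction on the size of the residual.

**Assumption 2.1** The function $f$ is $C^4$ near $x^*$, $g(x^*)=0$, and $H(x^*)$ is positive definite.

In this section, constants depend only on $f$, $x^*$ and $n$. We first show that $\kappa$ is accurate to fourth order. The same accuracy is known for the modified secant equation of Zhang, Deng and Chen [12].

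**Lemma 2.2** Under Assumption 2.1, there is $\theta_0>0$ with the following property. If $d=x-y$ satisfies $0<\|d\|\le\theta_0$ and $\|x-x^*\|\le\theta_0\|d\|$, then (4) is well defined and

$$\kappa(x,y)=d^{\mathrm T}H(x)d+O(\|d\|^4).$$

**Proof** Put $q=d^{\mathrm T}H(x)d$ and $w=-\frac16\nabla^3f(x)[d,d,d]$. Taylor expansion at $x$ gives

$$\ell=-b+\tfrac12q+w+O(\|d\|^4),\qquad a=b-q-3w+O(\|d\|^4).$$

We have $b=O(\theta_0\|d\|^2)$. For small $\theta_0$, both $q$ and $-a$ therefore lie between positive multiples of $\|d\|^2$. Moreover,

$$a+\ell=-\tfrac12q+O(\|d\|^3),\qquad a+2\ell+b=-w+O(\|d\|^4).$$

It follows that

$$D=(a+\ell)^2-a(a+2\ell+b)=\tfrac14q^2+O(\|d\|^5)>0.$$

Hence $\sqrt D=\frac12q+O(\|d\|^3)$, and $\theta:=\gamma-1=(a+\ell+\sqrt D)/(-a)=O(\|d\|)$. Equation (5) reads

$$(a+2\ell+b)+2(a+\ell)\theta+a\theta^2=0,$$

so $q\theta=-w+O(\|d\|^4)$. Finally,

$$\kappa=(1+3\theta)(b-a)+O(\|d\|^4)=q+3w+3q\theta+O(\|d\|^4)=q+O(\|d\|^4).\qquad\square$$

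**Lemma 2.3** Let Assumption 2.1 hold, let $\eta$ be sufficiently small, and let $k\ge1$. Suppose that

$$\|x_j-x^*\|\le\sqrt\eta\,\Delta_j \tag{9}$$

for $j=k-1$ and $j=k$. Then $B_k$ is well defined and $\|B_k-H(x_k)\|=O(\Delta_k)$.

**Proof** Write $H=H(x_k)$. Since $F_k=HP+O(\Delta_k)$, equation (7) gives

$$B_k-H=E+O(\Delta_k),\qquad E=A_k-(I-P)H(I-P).$$

By (9), each vector $d=x_k-y$ in (8) satisfies $\hat d:=d/\Delta_{k-1}=-u+O(\sqrt\eta)$, and Lemma 2.2 applies to it. Dividing (8) by $\Delta_{k-1}^2$ turns it into a system for $E$ of the form

$$\hat d^{\mathrm T}E\hat d=O(\Delta_k+\Delta_{k-1}^2)=O(\Delta_k). \tag{10}$$

The matrix $E$ is symmetric and supported on the block of coordinates $e_i^{1-\sigma}$. By (6), the numbers $u^{\mathrm T}Eu$ are $E_{ii}$ and $E_{ii}+E_{jj}+2E_{ij}$ in this block, and they determine $E$. So the matrix of system (10) is within $O(\sqrt\eta)$ of a fixed invertible matrix. The system has a unique solution, and $E=O(\Delta_k)$. $\square$

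**Theorem 2.4** Let Assumption 2.1 hold, and let $x_0\ne x^*$ be sufficiently close to $x^*$. Then Algorithm 1.1 never fails, and $\|x_k-x^*\|\le\eta^{1+2^k}$ for all $k$.

**Proof** We prove (9) by induction. It holds for $j=0,1$, because $\|x_0-x^*\|=O(\eta^4)$ and $\Delta_1=\eta^3$. Suppose it holds up to $k\ge1$. By Lemma 2.3, $B_k^{-1}$ exists and is uniformly bounded. Since $g_k=H(x_k)(x_k-x^*)+O(\|x_k-x^*\|^2)$, we get

$$\|x_{k+1}-x^*\|\le C\Delta_k\|x_k-x^*\|\le C\sqrt\eta\,\Delta_k^2=C\eta^{3/2}\Delta_{k+1}.$$

This gives (9) for $k+1$ when $C\eta\le1$. By (9), both $\|g_k\|$ and $\|x_{k+1}-x_k\|$ are $O(\sqrt\eta\,\Delta_k)$, so the tests in Step 3 are passed. $\square$

**Theorem 2.5** On every problem in $\mathcal P_n$ and from every starting point, the safeguarded algorithm either finds the minimizer or converges to it with R-order at least two.

**Proof** The steepest descent iterates converge to the minimizer $x^*$. Unless they reach it, Theorem 2.4 shows that some call of Algorithm 1.1 never fails. Only finitely many rounds precede the first such call. During that call, uniform convexity and Step 3 give $\|x_k-x^*\|\le\|g_k\|/\mu\le\eta^{1+2^k}/\mu$, where $\eta<1$. $\square$

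## 3 Lower Bounds

Fix any $\tau>0$. The hard problems have $m=n+1$ and

$$r(x)=\Bigl(x,\ \sqrt{\tau^2+2\varphi(x)}\Bigr),\qquad f(x)=\tfrac12\|x\|^2+\tfrac12\tau^2+\varphi(x), \tag{11}$$

with $\varphi$ small. An evaluation at $x$ is determined by $\varphi(x)$ and $\nabla\varphi(x)$. A *double zero* of a function is a point where its value and gradient vanish.

We use a resisting oracle [13]. As in the one-variable argument of [8], we keep adding functions that do not change the earlier answers. The difficulty is that a few rounds already contain more than $n$ points, in positions that the method controls. Our first lemma supplies polynomials whose bounds do not depend on those positions.

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. In this section, $C$ denotes constants that depend only on $n$.

**Lemma 3.1** There are $\delta\in(0,\frac12]$ and $C_0$, depending only on $n$, with the following property. Let $V\subset Y\subset\mathbb R^n$ be subspaces with $\dim V=s\ge2$ and $\dim Y>2s$. Let $X\subset\mathbb R^n$ have at most $s^2/4$ points.

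Then there is a unit vector $v\in V$ such that, for every $v'\in\mathbb R^n$ within distance $\delta$ of $v$ or of $-v$, and for each $d\in\{2,3\}$, the following holds. There are a subspace $W$ of dimension $\dim Y-2s$ and a linear map $w\mapsto P_w$ on $W$ such that:

(i) $P_w(x)$ is a homogeneous polynomial of degree $d$ that depends only on the orthogonal projection of $x$ onto $Y$;

(ii) every point of $X$ is a zero of $P_w$, and a double zero if $d=3$;

(iii) $\nabla P_w(v')=w$ and $\|P_w\|\le C_0\|w\|$.

**Proof** Put $U=Y\cap V^\perp$ and $l=\dim Y-2s=\dim U-s$. Let $\xi$ and $\zeta$ be the projections of $x$ onto $V$ and $U$.

Let $E_2$ be the space of linear forms in $\xi$. Let $E_3$ be a space of quadratic forms in $\xi$ that vanish on $X$, with $\dim E_3=\lceil s^2/4\rceil$. It exists because $s(s+1)/2-s^2/4\ge\lceil s^2/4\rceil$. Consider the polynomials

$$P(x)=\zeta^{\mathrm T}\Phi(\xi),\qquad \Phi\in E_d\otimes U. \tag{12}$$

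They satisfy (i). For $d=2$, property (ii) imposes at most $|X|$ linear conditions on $\Phi$. For $d=3$, the value and the $\zeta$-derivatives already vanish on $X$, and the $\xi$-derivatives impose at most $s|X|$ conditions. In both cases there are at most $s\dim E_d$ conditions. Hence there is a space $\mathcal A_d$ of polynomials (12) that satisfy (ii), with

$$\dim\mathcal A_d=l\dim E_d. \tag{13}$$

Define $M_d(v):\mathcal A_d\to\mathbb R^n$ by $M_d(v)P=\nabla P(v)$. For $v\in V$ we have $\nabla P(v)=\Phi(v)$. Choose $\dim E_d$ points $v_i\in V$ such that an element of $E_d$ is determined by its values at them. Then $P\mapsto(\Phi(v_i))_i$ is injective. By (13), some $M_d(v_i)$ has rank at least $l$.

The minors of $M_d(v)$ are homogeneous polynomials in $v$. So the rank is at least $l$ on a dense open cone in $V$, and some unit vector has this property for both values of $d$. Give the polynomials the Euclidean inner product of their coefficients, and let $\sigma_l$ denote the $l$th largest singular value. We have shown that

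$$\max_{v\in V,\ \|v\|=1}\ \min_{d=2,3}\ \sigma_l(M_d(v))>0. \tag{14}$$

The deduction of (14) from (12) and (13) did not use $X$. Thus (14) holds for every tuple $(V,Y,E_3,\mathcal A_2,\mathcal A_3)$ with the stated dimensions in which $V\subset Y$, the space $E_3$ consists of quadratic forms in $\xi$, and $\mathcal A_d$ consists of polynomials (12). These tuples form a closed subset of a product of Grassmannians, and the left side of (14) is continuous on this compact set. Only finitely many choices of dimensions occur. The left side is therefore at least $2\alpha$, for some $\alpha>0$ that depends only on $n$.

The maps $M_d(v')$ are uniformly Lipschitz in $v'$ on bounded sets, and $M_d(-v')=\pm M_d(v')$. Take a maximizer $v$ in (14). For a suitable $\delta$, we have $\sigma_l(M_d(v'))\ge\alpha$ within distance $\delta$ of $\pm v$. Let $W$ be the span of the first $l$ left singular vectors of $M_d(v')$, and let $P_w$ be the preimage of $w$ of least norm. This gives (iii). $\square$

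We use the lemma in rescaled form. A *family of degree $d$ and scale $\lambda$ at $z$*, defined on a subspace $W$, is a linear map

$$w\mapsto P_w,\qquad P_w(x)=\lambda\widehat P_w\bigl((x-z)/\lambda\bigr),$$

where $\deg\widehat P_w\le d$, $\nabla\widehat P_w(0)=w$ and $\|\widehat P_w\|\le C_1\|w\|$. Fix $C_1=C_1(n)$ so large that the following two examples qualify.

- The linear functions $w^{\mathrm T}(x-z)$, with $W=\mathbb R^n$.
- The functions $\lambda P_w((x-a)/\lambda)$ at the point $z=a+\lambda v'$, with $P_w$ and $v'$ from Lemma 3.1. By homogeneity, they have zeros on $a+X$, and double zeros there if $d=3$.

If $\|z\|\le1$ and $\|x-z\|\le\lambda\le1$, every family satisfies

$$\|P_w\|\le C\lambda^{1-d}\|w\|,\qquad |P_w(x)|\le C\lambda\|w\|,\qquad \|\nabla P_w(x)-w\|\le C\|w\|\frac{\|x-z\|}{\lambda}. \tag{15}$$

**Lemma 3.2** Let $\varepsilon\le1/3$. Suppose $z$ minimizes $\frac12\|x\|^2+\varphi$ and $z^+$ minimizes $\frac12\|x\|^2+\varphi+\chi$. If $\|\nabla^2(\varphi+\chi)\|\le\varepsilon$ everywhere and $\|\nabla\chi(z)+w\|\le\varepsilon\|w\|$, then

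$$\|z^+-z-w\|\le3\varepsilon\|w\|.$$

**Proof** Subtracting the two stationarity equations gives $\|z^+-z+\nabla\chi(z)\|\le\varepsilon\|z^+-z\|$. Hence $\|z^+-z-w\|\le2\varepsilon\|w\|+\varepsilon\|z^+-z-w\|$, and the claim follows. $\square$

**Theorem 3.3** Let $1\le p\le n-26\sqrt n$, $\tau>0$, $\varepsilon_0>0$ and $\nu\ge2$. For every deterministic $p$-point method there are a constant $A$ and a real entire function $\varphi$ with the following properties. All derivatives of $\varphi$ of order at most $\nu$ are bounded by $\varepsilon_0$ on $\mathbb R^n$, problem (11) belongs to $\mathcal P_n$, and on this problem

$$\|\hat x_k-x^*\|\ge\tfrac12\exp\bigl(-A\cdot1.9^{\,k+1}\bigr)\qquad\text{for all }k\ge0.$$

Before answering round $k$, we will move the minimizer twice. The first move has a large length $R_k$, but it is confined to a small subspace. The second has a smaller length $\rho_k$, but almost all directions are available for it, so it can leave the affine hull of the new points. The lengths we can afford are roughly $\rho_{k+1}=R_k^2$ and $R_{k+1}=\rho_k\rho_{k-1}R_{k-2}$. This leads to the equation $t^3=2t+3$, whose real root is $1.893\ldots$

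**Proof** *Parameters.* Put

$$t=1.9,\qquad\beta=1.057,\qquad s=\lceil2\sqrt{10n}\,\rceil,\qquad\varepsilon=\delta/40.$$

The hypothesis forces $\sqrt n>26$. Therefore $4s+2\le25.3\sqrt n+6\le26\sqrt n$, and

$$n-p\ge4s+2. \tag{16}$$

For all integers $k$, let $R_k=\exp(-At^k)$ and $\rho_k=R_k^\beta$, where $A$ is large. We write $o(1)$ for quantities that tend to zero as $A\to\infty$, uniformly in $k$ and in the method's choices. Since $1<\beta<t$,

$$\rho_k/R_k=o(1),\qquad R_{k+1}/\rho_k=o(1)\qquad(k\ge-1). \tag{17}$$

Let $X_k$ be the set of points of round $k$, with $X_k=\emptyset$ for $k\le0$. The set $Z_k=X_{k-9}\cup\dots\cup X_k$ has at most $10n\le s^2/4$ points.

*Induction hypotheses.* Stage $k$ takes place after the method has chosen $X_k$. It produces a function $\varphi_k$, and round $k$ is answered according to (11) with $\varphi=\varphi_k$. Let $z_k$ be the corresponding minimizer. We maintain three properties after stage $k$.

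(a) For $0\le j<k$, the difference $\varphi_{j+1}-\varphi_j$ is the sum of two perturbations. Each has double zeros on $X_1\cup\dots\cup X_j$ and has the form $e^{-\|x\|^2}P(x)$, where

$$\deg P\le2j+5,\qquad \|P\|\le C^{j+1}\exp(-0.003At^j). \tag{18}$$

After each of the two, the minimizer lies within $2R_{j+1}$ of $z_j$.

(b) There are three families at $z_k$, as follows.

| Family | Degree | Scale | Subspace | Zeros |
|---|---|---|---|---|
| $T_w$ | 3 | $R_k$ | $\dim W_T\ge n-2s$ | double on $Z_k$ |
| $G_w$ | 2 | $R_k$ | $\dim W_G\ge n-2s$ | on $Z_k$ |
| $Q_w$ | 2 | $\rho_k$ | $\dim W_Q\ge s$ | on $Z_k$, double on $X_k$ |

(c) For $1\le j\le k$ there is a polynomial $L_j$ of degree at most two that vanishes on $Z_j$. It satisfies $\|L_j\|\le C/R_{j-1}$ and

$$|L_j(z)|\ge\delta\rho_j/4,\quad\|\nabla L_j(z)\|\le2\qquad\text{whenever }\|z-z_j\|\le3R_{j+1}. \tag{19}$$

We put $L_j=1$ for $j\le0$. At $k=0$, take $\varphi_0=0$, $z_0=0$, and the linear functions for all three families.

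By (18), the derivatives up to order $\nu$ of a perturbation of stage $j+1$ are bounded on $\mathbb R^n$ by

$$\exp\bigl(C_{n,\nu}(j+1)^2-0.003At^j\bigr). \tag{20}$$

The sum of these numbers over $j$ is $o(1)$. So for large $A$, every partial sum $\varphi$ of perturbations obeying (18) satisfies $\|\nabla^2\varphi\|\le\varepsilon$, $|\varphi|\le\tau^2/4$, and the required bound $\varepsilon_0$. Also $2\sum_{i>j}R_i\le3R_{j+1}$. Thus all minimizers that follow $z_j$ lie within $3R_{j+1}$ of it, and they lie in the unit ball.

*The available moves.* Assume (a)–(c), and let the current minimizer $z$ satisfy $\|z-z_k\|\le2R_{k+1}$. Define

$$\Pi_T(x)=e^{-\|x\|^2}\prod_{i\ge1}L_{k-10i}(x)^2,\qquad \Pi_Q=L_{k-1}\Pi_T .$$

For $w\in W_Q$ with $\|w\|\le R_{k+1}$, and for $w\in W_T$ with $\|w\|\le2\rho_{k+1}$, put respectively

$$\chi=-\frac{Q_w\,\Pi_Q}{\Pi_Q(z)}\qquad\text{and}\qquad\chi=-\frac{T_w\,\Pi_T}{\Pi_T(z)}. \tag{21}$$

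Both functions have double zeros on $X_1\cup\dots\cup X_k$. The squares in $\Pi_T$ cover all rounds up to $k-10$. In the second function, $T_w$ covers $Z_k$. In the first, $Q_w$ covers $X_k$, and both $Q_w$ and $L_{k-1}$ vanish on the rest of $Z_k$.

We next check (18) for $j=k$. There are at most $k+1$ nontrivial factors $L_j$, counted with multiplicity, so the degree bound holds. By (c),

$$\frac{\|L_j\|}{|L_j(z)|}\le\frac{C}{R_{j-1}\rho_j}=C\exp\bigl((\beta+t^{-1})At^j\bigr).$$

By (15), $\|Q_w\|\le CR_{k+1}/\rho_k$ and $\|T_w\|\le C\rho_{k+1}/R_k^2$. The polynomial parts in (21) thus have norms at most $C^{k+1}\exp(\alpha_QAt^k)$ and $C^{k+1}\exp(\alpha_TAt^k)$, where

$$\alpha_Q=-t+\beta+\frac{\beta+t^{-1}}t+\frac{2(\beta+t^{-1})}{t^{10}-1},\qquad \alpha_T=-\beta t+2+\frac{2(\beta+t^{-1})}{t^{10}-1}.$$

Here $(\beta+t^{-1})/t<0.8334$, the last fraction is less than $0.0052$, and $\beta t=2.0083$. Hence $\alpha_Q<-0.004$ and $\alpha_T<-0.003$, which proves (18). The constant in it depends only on $n$, $C_1$ and $\delta$, so it does not grow during the induction.

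Finally, (19) gives $\|\nabla\Pi(z)\|/|\Pi(z)|\le C/\rho_{k-1}$ for both products $\Pi$. By (15) and (17), in both cases

$$\|\nabla\chi(z)+w\|\le C\Bigl(\frac{R_{k+1}}{\rho_k}+\frac{R_k}{\rho_{k-1}}\Bigr)\|w\|\le\varepsilon\|w\|.$$

By Lemma 3.2, adding $\chi$ moves the minimizer by $w$, with an error of at most $3\varepsilon\|w\|$.

*The first move of stage $k+1$.* The answers given so far determine $\hat x_k$ and $X_{k+1}$. Apply Lemma 3.1 with $Y=\mathbb R^n$, $X=Z_{k+1}-z_k$, and an $s$-dimensional subspace $V\subset W_Q$. Choose the sign of the resulting vector $v$ so that

$$v^{\mathrm T}(\hat x_k-z_k)\le0. \tag{22}$$

Add the first function in (21), with $z=z_k$ and $w=R_{k+1}v$. The new minimizer $z'$ satisfies

$$\|z'-z_k-R_{k+1}v\|\le3\varepsilon R_{k+1}. \tag{23}$$

*The second move.* Let $Y$ be the orthogonal complement of the span of $X_{k+1}-z'$. Then $\dim Y\ge n-p$, and (16) gives $\dim(Y\cap W_T)\ge s$. Apply Lemma 3.1 with this $Y$, with $X=Z_{k+1}-z'$, and with an $s$-dimensional subspace of $Y\cap W_T$. Call the resulting unit vector $y$.

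By (16), $\dim(W_T\cap W_G)\ge n-4s\ge p+2$. So there is a unit vector $b\in W_T\cap W_G$ such that $G_b$ vanishes on $X_{k+1}\cup\{z'\}$. Choose its sign so that $b^{\mathrm T}y\ge0$, and put

$$L_{k+1}=G_b,\qquad u=y+\tfrac12\delta b\in W_T .$$

Then $b^{\mathrm T}u\ge\delta/2$ and $\|u\|\le5/4$. Add the second function in (21), with $z=z'$ and $w=\rho_{k+1}u$. This defines $\varphi_{k+1}$, and

$$\|z_{k+1}-z'-\rho_{k+1}u\|\le4\varepsilon\rho_{k+1}. \tag{24}$$

*Verification of the hypotheses.* Property (a) follows from the discussion of (21), together with (23) and (24).

The vector $(z_{k+1}-z_k)/R_{k+1}$ is within $3\varepsilon+o(1)\le\delta$ of $v$. So the first application of Lemma 3.1 supplies the new families $T$ and $G$ at $z_{k+1}$.

The vector $(z_{k+1}-z')/\rho_{k+1}$ is within $\delta/2+4\varepsilon\le\delta$ of $y$. So the second application supplies a quadratic family $Q$ at $z_{k+1}$. It has scale $\rho_{k+1}$, vanishes on $Z_{k+1}$, and is defined on a space of dimension at least $n-p-2s\ge s$. Its members are quadratic forms in the projection of $x-z'$ onto $Y$. That projection is zero on $X_{k+1}$, so the zeros there are double. This proves (b).

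The polynomial $L_{k+1}$ vanishes on $Z_k\cup X_{k+1}\supset Z_{k+1}$. By (15), its norm is at most $C/R_k$, and its gradient is $b+o(1)$ on the ball of radius $3R_{k+1}$ about $z_k$. Let $\|z-z_{k+1}\|\le3R_{k+2}$. The segment from $z'$ to $z$ lies in that ball, and $L_{k+1}(z')=0$. Integrating along the segment and using (17) and (24), we obtain

$$L_{k+1}(z)\ge\bigl(\tfrac12\delta-4\varepsilon-o(1)\bigr)\rho_{k+1}\ge\tfrac14\delta\rho_{k+1}.$$

This proves (c) and completes the induction.

*The limit problem.* A bound of the form (20) also holds on each compact subset of $\mathbb C^n$, with $\|x\|^2$ read as $\sum x_i^2$. Hence $\varphi_k$ converges to an entire function $\varphi$ with the required bounds. Problem (11) is then real analytic and uniformly convex, and its minimizer is $x^*=\lim z_k$.

By (a), $\varphi$ and $\varphi_k$ have the same values and gradients on $X_k$. So the method makes exactly the choices described above when it is applied to this fixed problem. From (22), (23) and $\|x^*-z'\|=o(1)R_{k+1}$ we conclude that

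$$\|x^*-\hat x_k\|\ge v^{\mathrm T}(x^*-z_k)\ge(1-3\varepsilon-o(1))R_{k+1}\ge\tfrac12R_{k+1}.\qquad\square$$

The same construction with a single move limits what can be gained above the threshold.

**Theorem 3.4** Let $K\ge10$ be an integer, and replace the hypothesis on $p$ in Theorem 3.3 by $1\le p\le n^2/(100K)$. Then its conclusion holds with $1.9$ replaced by $t=2+2^{3-K}$.

**Proof** Put $s=\lceil2\sqrt{Kp}\,\rceil$, $Z_k=X_{k-K+1}\cup\dots\cup X_k$ and $R_k=\exp(-At^k)$. Then $|Z_k|\le s^2/4$. Also $n\ge32$ and $s\le n/5+1$, so $n-4s\ge2$.

We keep only the families $T$ and $G$. In (c), we replace $\rho_j$ by $R_j$ and require $L_j$ to vanish on $Z_{j-1}$.

At stage $k+1$, apply Lemma 3.1 with $Y=\mathbb R^n$, $X=Z_{k+1}-z_k$, and an $s$-dimensional subspace of $W_T$. Give $v$ the sign (22). Since $\dim(W_T\cap W_G)\ge2$, this intersection contains a unit vector $b$ with $G_b(z_k)=0$ and $b^{\mathrm T}v\ge0$. Put $L_{k+1}=G_b$ and $u=v+\frac12\delta b$. Add the single perturbation

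$$\chi=-\frac{T_w\,\Pi}{\Pi(z_k)},\qquad w=R_{k+1}u,\qquad \Pi(x)=e^{-\|x\|^2}\prod_{i\ge1}L_{k+1-iK}(x)^2 .$$

It has double zeros on $X_1\cup\dots\cup X_k$. Its polynomial part has norm at most $C^{k+1}\exp(\alpha At^k)$, where

$$\alpha=2-t+\frac{2(t+1)}{t^K-1}<-\frac8{2^K}+\frac7{2^K-1}<0.$$

Thus (18) and (20) hold with $|\alpha|$ in place of $0.003$. Moreover, $\|\nabla\chi(z_k)+w\|\le C(R_k/R_{k-1})\|w\|\le\varepsilon\|w\|$. Lemma 3.2 gives

$$\|z_{k+1}-z_k-R_{k+1}u\|\le4\varepsilon R_{k+1}.$$

So $(z_{k+1}-z_k)/R_{k+1}$ is within $\delta$ of $v$, and Lemma 3.1 renews both families. Integrating $\nabla L_{k+1}=b+o(1)$ from $z_k$ proves the modified (c).

The passage to the limit is unchanged. It gives

$$\|x^*-\hat x_k\|\ge v^{\mathrm T}(x^*-z_k)\ge\bigl(1-\tfrac12\delta-4\varepsilon-o(1)\bigr)R_{k+1}\ge\tfrac12R_{k+1}.\qquad\square$$

Let $\omega(n,p)$ be the supremum of the R-orders that deterministic $p$-point methods can guarantee on $\mathcal P_n$.

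**Theorem 3.5** For every $n\ge2$, the bounds (3) hold. More precisely:

(i) if $1\le p\le n-26\sqrt n$, then $\omega(n,p)\le1.9$;

(ii) if $p\ge n+1-c$, with $c$ as in Section 1, then the safeguarded algorithm guarantees order two;

(iii) if $1\le p\le n^2/1000$, then $\omega(n,p)\le2+2^{\,3-\lfloor n^2/(100p)\rfloor}$.

**Proof** The three statements follow from Theorems 3.3, 2.5 and 3.4, respectively. The first two give (3). $\square$

**Remark 3.6** The algorithm uses only $f$ and $g$. On the problems (11), these carry the same information as $r$ and $J$. Theorem 3.5 therefore also holds for the minimization of uniformly convex $C^4$ functions from values and gradients. In both settings, $C^4$ may be replaced by $C^\infty$ or by real analyticity.

## 4 Conclusions

At a regular zero-residual solution, one evaluation per iteration gives quadratic convergence. For smooth, uniformly convex problems with a nonzero residual, however small, a deterministic guarantee of that rate takes $n-\Theta(\sqrt n)$ simultaneous evaluations. Conic interpolation at the preceding round's points saves about $\sqrt{2n}$ of the $n+1$ evaluations of the finite-difference Newton method. No deterministic method can increase this saving by more than a constant factor.

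These are worst-case results in exact arithmetic, and no claim about floating-point performance is made. The constant $26$ has not been optimized, and the lower bound in (3) is informative only for large $n$. The sharp constant, the exact order below the threshold, and the case of randomized methods are not determined here.
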